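# Sharper error bounds for truncated Householder QR factorization in mixed precision

Claude

*Autonomous unpublished manuscript*

**Abstract.** A low-rank approximation can be computed by a truncated Householder QR factorization that moves to lower precisions as the trailing submatrix shrinks. Buttari, Mary, and Pacteau showed that $k$ steps in precision $u$, started on a trailing submatrix $B$ with at most $m$ rows, add $O(mk^{3/2}u\|B\|_F)$ to the Frobenius norm error. We reduce this to $O(mku\|B\|_2)$ for the same unblocked algorithm. We assume that the products $mku$ add up to less than an absolute constant, and that all columns in a matrix–vector product are summed in the same order. For recursive summation and small enough $u$, the new bound is attained up to a constant in binary round-to-nearest arithmetic with column pivoting. In the standard rounding model, the assumption on the order cannot be dropped. We also prove a probabilistic bound for mean independent rounding errors. With pairwise summation, and under a smallness condition on the unit roundoffs, it justifies the heuristic precision switching criterion of those authors up to logarithmic factors.

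**Key words.** Householder QR factorization, mixed precision, low-rank approximation, rounding error analysis

**MSC codes.** 65F25, 65F55, 65G50

## 1. Introduction

The components of a low-rank approximation do not all need the same accuracy. Amestoy et al. [1] proved that those of small norm can be stored in low precision. Buttari, Mary, and Pacteau [4] showed that they can also be computed in low precision.

Their method applies Householder transformations to $A\in\mathbb R^{m\times n}$ in $p$ phases. Phase $i$ starts from a trailing submatrix $A^i$ and performs $k^i$ steps with unit roundoff $u^i$. The last trailing submatrix $A^{p+1}$ is discarded. Their main result [4, Theorem 3.3] has the form

$$
\|A-\widehat Q\widehat R\|_F\le\|A^{p+1}\|_F+c\sum_{i=1}^p m\,(k^i)^{3/2}\,u^i\,\|A^i\|_F. \tag{1.1}
$$

To decide when to change precision, they heuristically drop the factor $mk^i$. This leaves two questions: what is the true worst-case error, and when is the heuristic justified? This paper gives three results.

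1. In section 3 we prove that
$$
\|A-\widehat Q\widehat R\|_F\le\|A^{p+1}\|_F+c\sum_{i=1}^p m\,k^i\,u^i\,\|A^i\|_2. \tag{1.2}
$$
This holds for any pivoting strategy, provided that $m\sum_i k^iu^i$ is small and that the columns in each matrix–vector product share a summation order, as in the reference BLAS. Each term improves on (1.1) by the factor $\sqrt{k^i}\,\|A^i\|_F/\|A^i\|_2$, which lies between $\sqrt{k^i}$ and $\sqrt{k^i\min(m,n)}$.

2. In section 4 we show that, for small enough unit roundoffs, each term of (1.2) is attained up to a constant in binary arithmetic with recursive summation and Businger–Golub pivoting [3]. We also show that (1.1) is attained in the standard rounding model if each column may use its own order.

3. In section 5 we prove a bound for mean independent rounding errors in which the contributions of the steps add in squares. With pairwise summation and sufficiently small unit roundoffs, the criterion of [4] then delivers the requested accuracy within a factor $O(\sqrt{p\log m\log n})$ with high probability.

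Like the analysis in [4], ours treats reflectors applied one at a time and excludes overflow and underflow.

The bound (1.2) appears to be new even for a complete factorization in one precision. There the classical residual bound is $O(mn^{3/2}u\|A\|_F)$ [9, section 19.3], and we obtain $O(mnu\|A\|_2)$. Yang, Fox, and Sanders [12] and Benner et al. [2] analyze Householder algorithms that perform selected operations in higher precision. He, Chae, and Ryu [8] review the known constants and improve them for a compensated Givens algorithm.

Connolly and Higham [5] obtain a probabilistic relative backward error proportional to $\sqrt{mn}\,u$. They assume, in addition to mean independence, that the individual reflections satisfy a bound proportional to $\sqrt m\,u$ with probability one. We do not need that assumption.

Our starting point is the known expression of a summation error in terms of partial sums [9, section 4.2], developed with martingales by Higham and Mary [10] and on general trees by Hallman and Ipsen [7]. The new step is to estimate the partial sums of all the columns together.

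## 2. Background

We write $e_j$ for a coordinate vector, $I_{m,k}$ for the first $k$ columns of the identity, and $\circ$ for the entrywise product. Vector norms are Euclidean. The letter $c$ denotes an absolute constant that may change from line to line. The absolute constant $c_0\le1/8$ is chosen sufficiently small, and no $c$ depends on it.

### 2.1. Arithmetic and summation order

We use the standard model [9, section 2.2]. An arithmetic operation, square root, or conversion in precision $u$ returns the exact result times $1+\delta$, where $|\delta|\le u$.

An inner product of length at most $m$ is evaluated along a binary tree whose leaves are the products. We identify a node with the set $S$ of row indices below it. Let $h\le m$ bound the number of nodes on any path from a leaf to the root. The value $h=m$ covers every order, and pairwise summation has $h=\lceil\log_2m\rceil+1$. Put

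$$
\mu=\sqrt{mh},\qquad\text{so that}\qquad \max(h,\sqrt m)\le\mu\le m .
$$

**Assumption 2.1 (common order).** Within one product $B^Tv$, the same tree is used for every column of $B$. The tree may change from one product to the next.

### 2.2. Truncated Householder QR in mixed precision

A stored reflector $(\widehat\tau,\widehat v)$ is applied to a matrix $B$ by computing

$$
\widehat w=\mathrm{fl}(B^T\widehat v),\qquad \widehat z=\mathrm{fl}(\widehat\tau\widehat w),\qquad \widehat C=\mathrm{fl}\big(B-\mathrm{fl}(\widehat v\widehat z^{\,T})\big). \tag{2.1}
$$

Algorithm 2.1 performs $k\le\min(m,n)$ steps with unit roundoffs $u_1\le\dots\le u_k$. We leave the columns in place, so $\widehat R$ is upper trapezoidal up to a permutation. Trailing submatrices are padded with zeros to size $m\times n$, and $\operatorname{sign}(0)=1$.

**Algorithm 2.1.** Set $A_1=A$. For $j=1,\dots,k$, do the following in precision $u_j$.

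1. Round $A_j$ to precision $u_j$, obtaining $B_j$.
2. Choose an unused column index $\pi$. Let $x=B_je_\pi$ and $\alpha=e_j^Tx$.
3. Compute
$$
\widehat\beta=-\operatorname{sign}(\alpha)\,\mathrm{fl}\big(\sqrt{x^Tx}\big),\quad \widehat d=\mathrm{fl}(\alpha-\widehat\beta),\quad \widehat\tau_j=\mathrm{fl}(-\widehat d/\widehat\beta),\quad \widehat v_j=e_j+\mathrm{fl}\big((x-\alpha e_j)/\widehat d\,\big).
$$
4. Form $C_j$ by replacing column $\pi$ of $B_j$ with $\widehat\beta e_j$ and applying (2.1) to the other columns.
5. Set $\widehat r_j^{\,T}=e_j^TC_j$ and $A_{j+1}=C_j-e_j\widehat r_j^{\,T}$.

The rows of $\widehat R$ are the $\widehat r_j^{\,T}$. Next, set $Y_{k+1}=I_{m,k}$. For $j=k,\dots,1$, form $Y_j$ by applying reflector $j$, in precision $u_j$, to columns $j,\dots,k$ of $Y_{j+1}$. Finally, obtain $\widehat Q$ by rounding each column $j$ of $Y_1$ to precision $u_j$.

Let $H_j$ be the orthogonal reflector that line 3 would produce from $x$ in exact arithmetic. Define the exact matrices

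$$
G_j=I-\widehat\tau_j\widehat v_j\widehat v_j^{\,T},\qquad P_j=G_1\cdots G_j,\qquad U_j=H_1\cdots H_j,\qquad P_0=U_0=I.
$$

If $x=0$, the reflection is skipped and $G_j=H_j=I$. The estimates below for that reflection then hold trivially.

Phase $i$ consists of $k^i$ consecutive steps with $u_j=u^i$. We write $A^i$ for the matrix $A_j$ at its first step, and $A^{p+1}=A_{k+1}$. These are the computed trailing submatrices, which are the ones available to a switching criterion.

## 3. Error analysis

The usual analysis bounds the error in each column separately, which leads to Frobenius norms. Under Assumption 2.1, the exact partial sums at a node $S$ form the vector $B_S^Tv_S$, where the subscript selects the rows in $S$. The norm of this vector is at most $\|B\|_2\|v_S\|$, however many columns there are.

**Lemma 3.1 (matrix–vector product).** *Let $\widehat w=\mathrm{fl}(B^Tv)$ be computed under Assumption 2.1, with $\mu u\le1/4$. Let $\widetilde s_S$ be the vector of values at node $S$ just before they are rounded. Then*

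$$
\|\widetilde s_S\|\le2\|v_S\|\,\|B\|_2,\qquad \|\widehat w-B^Tv\|\le3\mu u\,\|v\|\,\|B\|_2 .
$$

*Proof.* Let $\delta_S$ be the vector of relative errors at node $S$. Adding the local errors gives

$$
\widetilde s_S=B_S^Tv_S+\sum_{S'\subsetneq S}\delta_{S'}\circ\widetilde s_{S'},\qquad \widehat w=B^Tv+\sum_S\delta_S\circ\widetilde s_S, \tag{3.1}
$$

where the sums run over nodes. Each index belongs to at most $h$ nodes, and there are fewer than $2m$ nodes. Hence

$$
\sum_{S'\subseteq S}\|v_{S'}\|^2\le h\|v_S\|^2,\qquad \sum_{S'\subseteq S}\|v_{S'}\|\le\sqrt2\,\mu\|v_S\|, \tag{3.2}
$$

the second by the Cauchy–Schwarz inequality. If the first claim holds at all nodes below $S$, then

$$
\|\widetilde s_S\|\le(1+2\sqrt2\,\mu u)\|v_S\|\,\|B\|_2\le2\|v_S\|\,\|B\|_2 .
$$

This proves the first claim by induction from the leaves. Substituting it in the second identity of (3.1) and using (3.2) proves the second. ∎

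We next describe the errors in line 3. Write $\mathrm{fl}(x^Tx)=(1+\theta_j)\|x\|^2$. Let $\delta_1,\delta_2,\delta_3$ be the rounding errors in the square root, in $\widehat d$, and in $\widehat\tau_j$. Let $\delta'_t$ be the error in the division of the entry $x_t$, $t>j$. Collect these errors in

$$
\phi=(\theta_j,\delta_1,\delta_2,\delta_3,y),\qquad y=\sum_{t>j}\delta'_t\,x_te_t/\|x\|.
$$

If $hu_j\le c_0$, then $|\theta_j|\le(1+u_j)^h-1\le2hu_j$, and so $\|\phi\|\le|\theta_j|+2u_j\le4hu_j\le1/2$.

**Lemma 3.2 (computing a reflector).** *For fixed $x\ne0$, the quantities $\widehat\beta/\|x\|$, $\widehat\tau_j$, $\widehat v_j$, and $I-G_j$ are smooth functions of $\phi$ on $\|\phi\|\le1/2$. They and their first two derivatives are bounded by an absolute constant, with matrices measured in the Frobenius norm. In particular, $\|G_j-H_j\|_F\le chu_j$ when $hu_j\le c_0$.*

*Proof.* By scaling we may take $\|x\|=1$ and $0\le\alpha\le1$. With $\nu=-\widehat\beta$,

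$$
\nu=\sqrt{1+\theta_j}\,(1+\delta_1),\quad \widehat d=(\alpha+\nu)(1+\delta_2),\quad \widehat\tau_j=(1+\delta_3)\frac{\widehat d}{\nu},\quad \widehat v_j=e_j+\frac{x-\alpha e_j+y}{\widehat d}.
$$

The numbers $1+\theta_j$, $\nu$, and $\widehat d$ lie between positive absolute constants. The bounds follow from the chain rule and $\|ab^T\|_F=\|a\|\|b\|$. At $\phi=0$ we have $G_j=H_j$, which gives the last claim. ∎

**Lemma 3.3 (applying a reflector).** *Under Assumption 2.1 and $\mu u_j\le c_0$, applying reflector $j$ to $B$ by (2.1) gives $\widehat C=G_jB+E$ with $\|E\|_F\le c\mu u_j\|B\|_2$.*

*Proof.* Drop the index $j$ and let $\widetilde C=B-\mathrm{fl}(\widehat v\widehat z^{\,T})$. Then, exactly,

$$
E=-\widehat\tau\widehat v\Big(\sum_S\delta_S\circ\widetilde s_S\Big)^T-\widehat v\,(\delta\circ\widehat\tau\widehat w)^T-\Delta_1\circ(\widehat v\widehat z^{\,T})+\Delta_2\circ\widetilde C. \tag{3.3}
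$$

Here $\delta$, $\Delta_1$, and $\Delta_2$ hold the relative errors in the scaling, the outer product, and the subtraction.

By Lemmas 3.1 and 3.2, the first term has Frobenius norm at most $c\mu u\|B\|_2$, and $\|\widehat w\|,\|\widehat z\|\le c\|B\|_2$. The next two terms are therefore bounded by $cu\|B\|_2$. The last is bounded by $cu\|B\|_F\le c\sqrt m\,u\|B\|_2$. ∎

Define the errors of step $j$ in the two parts of the algorithm by

$$
\Xi_j=G_jC_j-A_j,\qquad F_j=Y_j-G_jY_{j+1}.
$$

The first $j-1$ columns of $Y_{j+1}$ are $e_1,\dots,e_{j-1}$, and $G_j$ fixes them. Thus the first $j-1$ columns of $F_j$ vanish.

**Lemma 3.4 (one step).** *Under Assumption 2.1 and $\mu u_j\le c_0$,*

$$
\|\Xi_j\|_F\le c\mu u_j\|A_j\|_2,\qquad \|F_j\|_F\le c\mu u_j\|Y_{j+1}\|_2 .
$$

*Proof.* The second bound follows from Lemma 3.3. For the first, let $B'=B_j-xe_\pi^T$. Then $C_j=G_jB'+E+\widehat\beta e_je_\pi^T$, where $E$ is the error in applying the reflector to $B'$. Hence

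$$
\Xi_j=(B_j-A_j)+G_jE+\Psi(\phi),\qquad \Psi(\phi)=(G_j^2-I)B'+(\widehat\beta G_je_j-x)e_\pi^T. \tag{3.4}
$$

At $\phi=0$ we have $G_j^2=I$ and $G_jx=\widehat\beta e_j$, so $\Psi(0)=0$. By Lemma 3.2 and the inequality $\|XB'\|_F\le\|X\|_F\|B_j\|_2$, the first two derivatives of $\Psi$ are bounded by $c\|B_j\|_2$. Thus $\|\Psi(\phi)\|_F\le chu_j\|B_j\|_2$.

Finally, $\|B_j-A_j\|_F\le\sqrt m\,u_j\|A_j\|_2$, which also gives $\|B_j\|_2\le2\|A_j\|_2$. Lemma 3.3 bounds the remaining term $G_jE$. ∎

To combine the steps, let

$$
T_{j,t}=\sum_{l=j}^te_l\widehat r_l^{\,T}+A_{t+1},\qquad j-1\le t\le k .
$$

This is what steps $j,\dots,t$ produce from $A_j$, and $T_{j,j-1}=A_j$.

**Lemma 3.5 (accumulation).** *For any summation orders,*

$$
P_jU_j^T=I+\sum_{l=1}^jP_{l-1}(G_l-H_l)U_l^T, \tag{3.5}
$$

$$
P_tT_{j,t}=P_{j-1}A_j+\sum_{l=j}^tP_{l-1}\Xi_l, \tag{3.6}
$$

$$
P_{j-1}Y_j=P_kI_{m,k}+\sum_{l=j}^kP_{l-1}F_l, \tag{3.7}
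$$

$$
A-\widehat Q\widehat R=P_kA_{k+1}-\sum_{l=1}^kP_{l-1}\Xi_l-\sum_{l=1}^kP_{l-1}F_l\widehat R-(\widehat Q-Y_1)\widehat R. \tag{3.8}
$$

*Proof.* Summand $l$ in (3.5) equals $P_lU_l^T-P_{l-1}U_{l-1}^T$. Since $G_t$ fixes $e_l$ for $l<t$, we have $G_tT_{j,t}=T_{j,t-1}+\Xi_t$. Multiplying by $P_{t-1}$ and iterating gives (3.6). The definition of $F_l$ gives (3.7) in the same way. For (3.8), multiply (3.7) with $j=1$ by $\widehat R$, write $I_{m,k}\widehat R=T_{1,k}-A_{k+1}$, and use (3.6). ∎

**Theorem 3.6 (improvement of [4, Theorem 3.3]).** *Let Algorithm 2.1 be run with any choice of pivots, under Assumption 2.1, and suppose that $\mu\sum_ju_j\le c_0$. Put*

$$
\mathcal E=\mu\sum_{j=1}^ku_j\|A_j\|_2 .
$$

*Then*

$$
\|A-\widehat Q\widehat R\|_F\le\|A_{k+1}\|_F+c\,\mathcal E,\qquad \mathcal E\le4\mu\sum_{i=1}^pk^iu^i\|A^i\|_2. \tag{3.9}
$$

*Since $\mu\le m$, the bound (1.2) follows. Moreover, the orthogonal matrix $U_k$ satisfies*

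$$
\|A-U_kT_{1,k}\|_F\le c\,\mathcal E,\qquad \|\widehat Q-U_kI_{m,k}\|_F\le c\mu\sum_{j=1}^ku_j. \tag{3.10}
$$

*Proof.* We first control the intermediate matrices. If $\|P_{l-1}\|_2\le3/2$ for $l\le j$, then (3.5) and Lemma 3.2 give

$$
\|P_j-U_j\|_F\le ch\sum_{l\le j}u_l\le\tfrac12. \tag{3.11}
$$

By induction, (3.11) holds for all $j$, and the singular values of every $P_j$ lie in $[1/2,3/2]$.

Fix $j$ and suppose that $\|T_{j,l-1}\|_2\le4\|A_j\|_2$ for $j\le l\le t$. The matrix $A_l$ is obtained from $T_{j,l-1}$ by zeroing rows, so $\|A_l\|_2\le4\|A_j\|_2$. Then (3.6) and Lemma 3.4 give

$$
\|T_{j,t}\|_2\le2\big(\tfrac32+cc_0\big)\|A_j\|_2\le4\|A_j\|_2 .
$$

The same induction, run downward on (3.7), bounds $Y_j$. Thus, for $j-1\le t\le k$,

$$
\|A_{t+1}\|_2\le\|T_{j,t}\|_2\le4\|A_j\|_2,\qquad \|Y_j\|_2\le4. \tag{3.12}
$$

This proves the second inequality in (3.9).

We now bound the four terms of (3.8). By (3.11) and (3.12),

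$$
\|P_kA_{k+1}\|_F\le\|A_{k+1}\|_F+\|P_k-U_k\|_F\|A_{k+1}\|_2\le\|A_{k+1}\|_F+c\,\mathcal E .
$$

The second term is at most $c\,\mathcal E$ by Lemma 3.4. The product $F_l\widehat R$ involves only rows $l,\dots,k$ of $\widehat R$, which are rows of $T_{l,k}$. Hence

$$
\|F_l\widehat R\|_F\le\|F_l\|_F\|T_{l,k}\|_2\le c\mu u_l\|A_l\|_2,
$$

and the third term is at most $c\,\mathcal E$. The fourth is at most

$$
\sum_lu_l\|Y_1e_l\|\,\|\widehat r_l\|\le16\sum_lu_l\|A_l\|_2 .
$$

This proves (3.9).

For (3.10), use (3.5) to write

$$
(P_k-U_k)T_{1,k}=\sum_lP_{l-1}(G_l-H_l)H_{l+1}\cdots H_k\,T_{1,k}.
$$

The matrix multiplying $T_{1,k}$ in summand $l$ annihilates $e_1,\dots,e_{l-1}$, so we may replace $T_{1,k}$ there by $T_{l,k}$. The sum therefore has norm at most $c\,\mathcal E$, and (3.6) gives the first bound. The second follows from (3.7), (3.11), (3.12), Lemma 3.4, and $\|\widehat Q-Y_1\|_F\le4\sum_ju_j$. ∎

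The theorem also holds with the trailing rows of $U_{j-1}^TA$ in place of the computed $A_j$. Indeed, by (3.10) applied to the first $j-1$ steps, the two differ by at most $c\,\mathcal E$. The substitution thus changes $\mathcal E$ by at most $cc_0\mathcal E$.

An optimized library may split the columns among $g$ kernels with different trees. Applying Lemma 3.1 to each group shows that the theorem remains valid with $\sqrt g\,\mu$ in place of $\mu$.

The form in terms of $\mathcal E$ also benefits from decay within a phase. If $\|A_j\|_2$ decreases at each step by a factor $\varrho<1$, then $k^i$ in (1.2) can be replaced by $1/(1-\varrho)$.

## 4. Sharpness of the bounds

### 4.1. A worst case in binary arithmetic

Here we use an actual binary format with unit roundoff $u$, rounding to nearest, and a sufficient exponent range. Sums are evaluated recursively in order of increasing row index. The pivot is the leftmost column of largest computed norm.

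We need three facts about this arithmetic. Integers up to $1/u$ are representable. We have $\mathrm{fl}(1+t)=1$ for $0\le t<u$. The floating-point numbers in $[1/2,1]$ have spacing $u$.

**Theorem 4.1.** *Let $2\le k\le n$, $m\ge\max(2k,100)$, $mku\le1/32$, and $m^{4/3}ku\le1$. There is an $m\times n$ floating-point matrix $A$ for which Algorithm 2.1, run in this arithmetic with $u_j=u$, gives $A_{k+1}=0$ and*

$$
\|A-\widehat Q\widehat R\|_F\ge\frac{mku}{128}\,\|A\|_2 .
$$

*If $n\ge2k$, the inequality also holds with $\|A\|_F$ on the right.*

*Proof.* Let $q$ be the largest power of four with $3q\le m-k-1$. Then

$$
q\ge16,\qquad m/24\le q\le m/3,\qquad kqu\le1/96 .
$$

Let $J$ be the set of the last $3q$ rows, and let $f$ be its indicator vector. Put

$$
\xi=q^{-1/2},\qquad \eta=\tfrac34u\sqrt q,\qquad \zeta=3q\eta^2,\qquad \xi_j=\xi+(k-j)\eta .
$$

Write $j^+=j+1$ for $j\le k-2$, and $(k-1)^+=k+1$. The columns of $A$ are

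$$
a_l=-e_{l^+}+\eta f-\zeta\sum_{t<l}(l-t)e_t\quad(l<k),\qquad a_l=\tfrac14(e_1+\xi_1f)\quad(l\ge k).
$$

The ratio $\xi_j/\xi=1+\frac34(k-j)qu$ lies in $[1,1+1/128]$ and is a multiple of $2u$, so $\xi_j$ is representable. The number $\eta^2$ is nine times a power of two, and $27kq<1/u$. Thus all integer multiples of $\eta^2$ of magnitude at most $k\zeta$ are representable. In particular, $A$ is representable.

*Steps $j<k$.* We claim that, for $j\le l<k$, column $l$ of $A_j$ is $a_l$ with its first $j-1$ entries zeroed, and that the columns $l\ge k$ equal $\frac14(e_j+\xi_jf)$. This holds for $j=1$. Assume it holds at step $j$.

In a column $j\le l<k$, the squares of the entries above the $-1$ add up to at most

$$
\zeta^2k^3/3\le q^4k^3u^4\le u/81 .
$$

Their computed sum is less than $u$, and $\eta^2<u$. The computed norm of the column is therefore exactly $1$. The columns $l\ge k$ have norm at most $0.51$, and computed norm less than $1$. So column $j$ is the pivot, and

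$$
\widehat\tau_j=1,\qquad \widehat v_j=e_j-e_{j^+}+\eta f .
$$

For $j<l<k$, the inner product of $\widehat v_j$ with column $l$ is

$$
-\zeta(l-j)+\zeta(l-j-1)+3q\eta^2=0 .
$$

All its partial sums are representable, so this column is unchanged.

For $l\ge k$, the inner product starts at $1/4$. Each later nonzero term is $\frac14\mathrm{fl}(\eta\xi_j)<u/4$ and is lost in the addition. The computed value is $1/4$, and the update gives exactly $\frac14(e_{j^+}+\xi_{j+1}f)$. This proves the claim.

*Step $k$.* All remaining columns now equal $\frac14(e_{k+1}+\xi f)$, which has norm $1/2$. This step is exact, with $\widehat\tau_k=1$ and $\widehat v_k=e_k+\frac12(e_{k+1}+\xi f)$. Hence $A_{k+1}=0$, and $\widehat Re_l=-\frac12e_k$ for $l\ge k$.

*Formation of $\widehat Q$.* Let $y$ be $-2$ times column $k$ of the current matrix $Y$. This scaling commutes with rounding. After reflector $k$ is applied, $y=e_{k+1}+\xi f$. Put $\rho_j=1-3qu(k-1-j)$, which lies in $[31/32,1]$ for $0\le j<k$. We claim that just before reflector $j<k$ is applied:

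- the first $j$ entries of $y$ vanish;
- entry $j^+$ equals $\rho_j$;
- the entries in $J$ lie between $\xi$ and $(\xi+(k-1-j)\eta)(1+u)^{k-1-j}\le1.02\,\xi$.

This holds for $j=k-1$. Assume it holds for $j$. In the evaluation of $\widehat v_j^{\,T}y$, the partial sum on reaching $J$ is $-\rho_j$. Each of the $3q$ remaining computed products lies in $[\frac34u,u]$, so each addition raises the sum by exactly $u$. The computed inner product is $-\rho_{j-1}$.

The update puts $\rho_{j-1}$ in row $j$. It replaces an entry $t$ in $J$ by a number in $[t,(t+\eta)(1+u)]$. The claim follows, and the final first entry of $y$ is $\rho_0$.

*The residual.* For $l\ge k$, column $l$ of $\widehat Q\widehat R$ is $y/4$. The first entry of the corresponding residual column is $(1-\rho_0)/4=\frac34q(k-1)u\ge mku/64$. Therefore

$$
\|A-\widehat Q\widehat R\|_F\ge\frac{mku}{64}\sqrt{n-k+1}.
$$

The first $k-1$ columns of $A$ form a matrix of spectral norm at most $1+\eta\sqrt{3qk}+\zeta k^2\le1.02$. Each other column has norm at most $0.51$. Thus $\|A\|_2\le2\sqrt{n-k+1}$, and the same bound holds for $\|A\|_F$ when $n\ge2k$. ∎

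To place this example in any chosen phase, use $\operatorname{diag}(2I,A,\frac14I)$ and assign the outer blocks to the earlier and later phases. Their steps are exact and leave the residual above unchanged. Hence no term of (1.2) can be reduced in general by more than a constant factor.

### 4.2. The need for a common order

Without Assumption 2.1, no analysis based only on the standard model can improve the order of (1.1) for all matrices.

**Proposition 4.2.** *Let $k=2\ell\ge2$, let $q\ge k+1$ be a power of two, and let $m=q+k+1$ and $n=2k$. There are a real $m\times n$ matrix $A$ and column-dependent summation orders with the following property. For every sufficiently small $u$, some rounding errors allowed by the standard model make Algorithm 2.1, with Businger–Golub pivoting and $u_j=u$, give $A_{k+1}=0$ and*

$$
\|A-\widehat Q\widehat R\|_F\ge\frac{mk^{3/2}u}{768}\,\|A\|_F .
$$

*Proof.* Use a Hadamard matrix to choose orthonormal vectors $g_0,\dots,g_k$, supported on the last $q$ rows, with entries $\pm q^{-1/2}$ there. Put $b_j=(-1)^j/\sqrt8$ and

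$$
v_j=e_j-\tfrac12e_{j+1}-\tfrac12e_{j+2}+2b_jg_0\quad(j\le\ell),\qquad v_j=e_j+g_j\quad(\ell<j\le k).
$$

Since $\|v_j\|^2=2$, each $H_j=I-v_jv_j^T$ is a reflector. The vectors $z_j=e_j+\frac12e_{j+1}+b_jg_0$ satisfy

$$
v_j^Tz_j=1,\qquad H_jz_j=z_{j+1}\qquad(j\le\ell). \tag{4.1}
$$

Let $D$ be diagonal with strictly decreasing entries in $[1,2]$, and let $\mathbf 1\in\mathbb R^k$ be the vector of ones. Set

$$
Q=H_1\cdots H_kI_{m,k},\qquad R=\big[-D,\ \mathbf 1\mathbf 1^T/(2\sqrt k)\big],\qquad A=QR .
$$

Then $\|A\|_F\le3\sqrt k$. Take all rounding errors in the factorization to be zero. The pivots are $1,\dots,k$, the reflectors are the $H_j$, and we obtain $\widehat R=R$ and $A_{k+1}=0$.

When $Q$ is formed exactly, column $l>\ell$ becomes $-g_l$ and then stays fixed. Its inner product with $v_j$, $j\le\ell$, has $q/2$ terms equal to $1/(\sqrt2q)$ and $q/2$ terms equal to $-1/(\sqrt2q)$. Sum recursively, taking the positive terms first. The exact results of the additions then add up to $(q^2/4-1)/(\sqrt2q)\ge q/8$.

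Take $\delta=u$ in these additions and $\delta=0$ everywhere else. By (3.1) and (3.3),

$$
F_je_l=-t_{jl}v_j,\qquad t_{jl}\ge qu/8-O(u^2)\qquad(j\le\ell<l),
$$

and all other columns of the $F_j$ vanish. By (3.7) and (4.1),

$$
|z_1^T(\widehat Q-Q)\mathbf 1|=\Big|\sum_{j\le\ell<l}t_{jl}\Big|\ge\ell^2qu/8-O(u^2).
$$

Since $\|z_1\|<2$, for small $u$ the last $k$ columns of the residual give

$$
\|A-\widehat Q\widehat R\|_F\ge\tfrac12\|(\widehat Q-Q)\mathbf 1\|\ge k^2qu/128 .
$$

The result follows from $q\ge m/2$ and $\|A\|_F\le3\sqrt k$. ∎

## 5. Probabilistic analysis and precision switching

Theorem 4.1 with $n=2k$ shows that the factor $mk^i$ cannot be ignored in the worst case. We now show that most of it disappears when the rounding errors are unbiased.

### 5.1. Model and concentration

Number the rounding errors $\delta_1,\delta_2,\dots$ in order of execution. We assume that each has mean zero conditional on the entire preceding computation. Stochastic rounding has this property, with the unit roundoffs doubled [6]. The pivots, trees, precisions, and stopping step may all depend on the past.

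A *martingale sum* is an expression $\sum_t\delta_tK_t$ in which the matrix $K_t$ is known before rounding $t$ takes place. Its *weight* is $\sum_tu(t)^2\|K_t\|_F^2$, where $u(t)$ is the unit roundoff of that operation. Weights add over disjoint sets of operations.

The following inequality and its proof by the hyperbolic cosine are in essence due to Pinelis [11].

**Lemma 5.1.** *Let $X_t$ be the partial sums of a martingale sum and $W_t$ their weights. Let $\lambda>0$, and let $s\ge0$ be known before the sum starts. With probability at least $1-2e^{-\lambda^2/2}$, we have $\|X_t\|_F\le\lambda s$ for every $t$ such that $W_t\le s^2$.*

*Proof.* Condition on the history at the start. The case $s=0$ is trivial, so put $a=\lambda/s$.

Let $\rho=\|X_{t-1}\|_F$ and $b=u(t)\|K_t\|_F$. Then $\|X_t\|_F^2\le\rho^2+b^2+2Z$, where $Z=\delta_t\langle X_{t-1},K_t\rangle$ has conditional mean zero and $|Z|\le\rho b$. The function $z\mapsto\cosh(a\sqrt z)$ is increasing and convex for $z\ge0$. So the conditional mean of $\cosh(a\|X_t\|_F)$ is at most

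$$
\tfrac12\cosh(a(\rho+b))+\tfrac12\cosh(a(\rho-b))=\cosh(a\rho)\cosh(ab)\le\cosh(a\rho)\,e^{a^2b^2/2}.
$$

Thus $\cosh(a\|X_t\|_F)e^{-a^2W_t/2}$ is a nonnegative supermartingale starting at $1$. A violation of the claim makes it exceed $\frac12e^{\lambda^2/2}$. The maximal inequality bounds the probability of this by $2e^{-\lambda^2/2}$. ∎

### 5.2. Error bound

We treat two settings together, each with its own norm $N$.

- **(I)** Assumption 2.1 holds and $\mu u_j\le c_0$ for all $j$. Here $N(X)=\sqrt h\,\|X\|_2+\|X\|_F$.
- **(II)** The trees may depend on the column, and $hu_j\le c_0$ for all $j$. Here $N(X)=\sqrt h\,\|X\|_F$.

In both settings, $N(LXL')\le\|L\|_2N(X)\|L'\|_2$ and

$$
\max\big(\sqrt h\,\|X\|_2,\|X\|_F\big)\le N(X)\le2\sqrt h\,\|X\|_F. \tag{5.1}
$$

Write $N_j=N(A_j)$.

**Lemma 5.2.** *In either setting the following statements hold. Remainders are measured in the Frobenius norm.*

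(a) *The number $\theta_j$ is a martingale sum of weight at most $4hu_j^2$.*

(b) *The matrix $G_j-H_j$ is a martingale sum $\Gamma_j$ of weight at most $chu_j^2$, plus a remainder of norm at most $c(\theta_j^2+u_j^2)$.*

(c) *The error $E$ in applying reflector $j$ to $B$ is a martingale sum, each of whose terms has at most one nonzero column. For any diagonal $\Lambda$ known beforehand, $E\Lambda$ has weight at most $cu_j^2N(B\Lambda)^2$.*

(d) *The matrix $\Xi_j$ is a martingale sum $M_j$ of weight at most $cu_j^2N_j^2$, plus a remainder of norm at most $c(\theta_j^2+u_j^2)N_j/\sqrt h$.*

*Proof.* (a) Apply (3.1) to $x^Tx$. Here $0\le\widetilde s_S\le(1+u_j)^h\|x_S\|^2\le2\|x_S\|^2$, and $\sum_S\|x_S\|^4\le h\|x\|^4$.

(b) By (a) and its definition, $\phi$ is a martingale sum of weight at most $(4h+4)u_j^2$. Expand $G_j$ at $\phi=0$, using Lemma 3.2 to bound the Taylor remainder. The derivative at zero depends only on $x$, so it is known before these roundings occur.

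(c) Formula (3.3), read column by column in setting (II), is a martingale sum of the stated form.

In setting (I), Lemma 3.1 and (3.2) bound the weight of its first term by $chu_j^2\|B\|_2^2$. In setting (II), the value at a node $S$ for a column $b$ has magnitude at most $(1+u_j)^h|\widehat v_S|^T|b_S|\le2\|\widehat v_S\|\|b\|$. By (3.2), that weight is then at most $chu_j^2\|B\|_F^2$. In both settings the other three terms have weight at most $cu_j^2\|B\|_F^2$. This proves the claim for $\Lambda=I$.

These estimates hold for any real input and any admissible relative errors. Running (2.1) on $B\Lambda$ with the same trees and relative errors scales all values in each column by the corresponding entry of $\Lambda$. The general claim follows.

(d) Use (3.4), which does not depend on Assumption 2.1. The conversion error $B_j-A_j$ has weight at most $u_j^2\|A_j\|_F^2$, and (5.1) gives $N(B_j)\le2N_j$. Since $G_j$ is known before it is applied, (c) covers $G_jE$. Expand $\Psi$ as in (b), recalling that its first two derivatives are bounded by $c\|B_j\|_2\le cN_j/\sqrt h$. ∎

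**Theorem 5.3.** *Assume the model of section 5.1 and either setting (I) or setting (II). Fix $\lambda\ge1$, $\omega>0$, $\sigma>0$, and a positive integer $\bar k$, with $\lambda\sqrt h\,\omega\le c_0$. Suppose that every run has $k\le\bar k$ and $\sum_ju_j^2\le\omega^2$.*

*With probability at least $1-12\bar k\,e^{-\lambda^2/2}$, we have $N_l\le4N_j$ for all $j\le l\le k+1$, and the following implication holds:*

$$
\sum_{j=1}^ku_j^2N_j^2\le\sigma^2\quad\Longrightarrow\quad\|A-\widehat Q\widehat R\|_F\le\|A_{k+1}\|_F+c\lambda\big(\sigma+\sqrt h\,\omega\|A_{k+1}\|_2\big). \tag{5.2}
$$

*Proof.* We apply Lemma 5.1 to at most $3\bar k+3\le6\bar k$ martingale sums, specified below. Each is defined for every run. We work on the event where all the conclusions hold, which has the stated probability.

*Norms of the pivot columns.* Apply the lemma to each $\theta_j$, with $s=2\sqrt h\,u_j$. Then $|\theta_j|\le2\lambda\sqrt h\,u_j$. The remainders in Lemma 5.2(b) and (d) are therefore at most

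$$
c\lambda^2hu_j^2\qquad\text{and}\qquad c\lambda^2\sqrt h\,u_j^2N_j. \tag{5.3}
$$

*Products of reflectors.* Apply the lemma to $\sum_lP_{l-1}\Gamma_lU_l^T$, with $s=c\sqrt h\,\omega$. This is a martingale sum because $U_l$ is known as soon as pivot $l$ is chosen. If $\|P_{l-1}\|_2\le3/2$ for $l\le j$, its weight through step $j$ is at most $s^2$. Then (3.5) and (5.3) give

$$
\|P_j-U_j\|_F\le c\lambda\sqrt h\,\omega+c\lambda^2h\omega^2\le c\lambda\sqrt h\,\omega\le\tfrac12. \tag{5.4}
$$

By induction, (5.4) holds for all $j$, and the singular values of each $P_j$ lie in $[1/2,3/2]$.

*Trailing submatrices.* For each $j$, apply the lemma to $\sum_{l\ge j}P_{l-1}M_l$, with $s=c\omega N_j$. Suppose that $N(T_{j,l-1})\le4N_j$ for $j\le l\le t$. Then $N_l\le4N_j$ for these $l$, so the weight through step $t$ is at most $s^2$. With (5.3),

$$
\Big\|\sum_{l=j}^tP_{l-1}\Xi_l\Big\|_F\le c\lambda\omega N_j+c\lambda^2\sqrt h\,\omega^2N_j\le c\lambda\omega N_j .
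$$

Now (3.6) and (5.1) yield

$$
N_{t+1}\le N(T_{j,t})\le2\big(\tfrac32+c\lambda\sqrt h\,\omega\big)N_j\le4N_j. \tag{5.5}
$$

By induction this holds for all $t$, which proves the first assertion. From now on assume that $\sum_ju_j^2N_j^2\le\sigma^2$.

*Factorization errors.* Apply the lemma to $\sum_lP_{l-1}M_l$, with $s=c\sigma$. By the Cauchy–Schwarz inequality, $\sum_lu_l^2N_l\le\omega\sigma$. Hence

$$
\Big\|\sum_lP_{l-1}\Xi_l\Big\|_F\le c\lambda\sigma+c\lambda^2\sqrt h\,\omega\sigma\le c\lambda\sigma. \tag{5.6}
$$

*Size of the matrices $Y_t$.* When the formation of $\widehat Q$ begins, $\widehat R$ and all the $P_l$ are known. Define the $k\times k$ matrices

$$
\Lambda_j=\operatorname{diag}(0,\dots,0,\|\widehat r_j\|,\dots,\|\widehat r_k\|).
$$

Their nonzero entries are row norms of $T_{j,k}$, so $N(\Lambda_j)\le N(T_{j,k})\le4N_j$.

For each $j$, apply the lemma to $\sum_lP_{l-1}F_l\Lambda_j$, taken in the order $l=k,\dots,1$, with $s=c\omega N(\Lambda_j)$. If $N(Y_{l+1}\Lambda_j)\le4N(\Lambda_j)$ for $l\ge t$, Lemma 5.2(c) bounds the weight down to $l=t$ by $s^2$. Then (3.7) and (5.1) give

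$$
N(Y_t\Lambda_j)\le2\big(\tfrac32+c\lambda\sqrt h\,\omega\big)N(\Lambda_j)\le4N(\Lambda_j)\le16N_j. \tag{5.7}
$$

By downward induction, this holds for all $t$.

*Errors in $\widehat Q$.* Each coefficient in the martingale sum $F_l$ has the form $ae_t^T$ with $t\ge l$, and

$$
\|ae_t^T\widehat R\|_F=\|a\|\,\|\widehat r_t\|=\|ae_t^T\Lambda_l\|_F .
$$

Thus $F_l\widehat R$ and $F_l\Lambda_l$ have the same weight. By Lemma 5.2(c) and (5.7), it is at most $cu_l^2N_l^2$.

The final rounding of column $l$ contributes to $(\widehat Q-Y_1)\widehat R$ a weight of at most

$$
u_l^2\|Y_1e_l\|^2\|\widehat r_l\|^2\le u_l^2N(Y_1\Lambda_l)^2\le cu_l^2N_l^2 .
$$

A last application of the lemma, with $s=c\sigma$, gives

$$
\Big\|\sum_lP_{l-1}F_l\widehat R+(\widehat Q-Y_1)\widehat R\Big\|_F\le c\lambda\sigma. \tag{5.8}
$$

Finally, (5.4) gives $\|P_kA_{k+1}\|_F\le\|A_{k+1}\|_F+c\lambda\sqrt h\,\omega\|A_{k+1}\|_2$. Substituting this, (5.6), and (5.8) in (3.8) proves (5.2). ∎

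For example, take one precision and a fixed $k$ in setting (I), with $\lambda\sqrt{hk}\,u\le c_0$. The choices $\omega=\sqrt k\,u$ and $\sigma=4\omega N(A)$ bound the rounding term by

$$
c\lambda\sqrt k\,u\big(\sqrt h\,\|A\|_2+\|A\|_F\big)\le c\lambda\sqrt{mk}\,u\,\|A\|_2 .
$$

For $k=n$ this has the dimensional factor of [5]. It holds relative to $\|A\|_2$, includes the formation of $\widehat Q$, and neglects no higher-order terms.

### 5.3. The switching criterion

**Corollary 5.4.** *Assume the hypotheses of Theorem 5.3 in setting (II), with at most $p$ phases, and fix $\varepsilon,\rho>0$. Suppose that each phase starts at a step $j$ where*

$$
\sqrt{n-j+1}\;u_j\,\|A_j\|_F\le\rho\,\varepsilon\|A\|_F, \tag{5.9}
$$

*and that the algorithm stops with $\|A_{k+1}\|_F\le\varepsilon\|A\|_F$. Then, with probability at least $1-12\bar k\,e^{-\lambda^2/2}$,*

$$
\|A-\widehat Q\widehat R\|_F\le\Big(1+c\lambda\sqrt h\,\big(\omega+\rho\sqrt p\big)\Big)\varepsilon\|A\|_F .
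$$

*Proof.* Take $\sigma=4\rho\sqrt{ph}\,\varepsilon\|A\|_F$. A phase starting at step $j$ has at most $n-j+1$ steps. On the event of Theorem 5.3, each of its steps $l$ satisfies $N_l\le4\sqrt h\,\|A_j\|_F$. By (5.9), the phase contributes at most $\sigma^2/p$ to $\sum_lu_l^2N_l^2$. Now apply (5.2). ∎

With $\rho=1$, condition (5.9) is the criterion [4, (4.2)], up to a shift of the index by one. For pairwise summation and $\lambda$ of order $\sqrt{\log n}$, the error exceeds the tolerance by a factor of at most $O(\sqrt{p\log m\log n})$. Taking $\rho$ to be the reciprocal of that factor gives an error $O(\varepsilon\|A\|_F)$.

## 6. Conclusions and future work

When the columns share a summation order and the unit roundoffs are small enough, phase $i$ of the truncated Householder factorization contributes $O(mk^iu^i\|A^i\|_2)$ to the error. For recursive summation this order is attained in binary arithmetic with column pivoting. The larger bound of [4] is attained in the standard model when the order may vary between columns. For mean independent errors and pairwise summation, the switching criterion of [4] is valid up to logarithmic factors under the hypotheses of Corollary 5.4.

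We have not evaluated the absolute constants in the upper bounds, and they would be needed to certify a particular run in a 16-bit format. We also make no claim that the worst-case bound is sharp for shallow trees, or that the probabilistic bound is optimal. Blocked updates in WY form perform different operations and require a separate analysis.
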